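# ADMISSIBLE ESTIMATORS OF A MULTIVARIATE NORMAL MEAN WHICH ARE MINIMAX ON PRESCRIBED GROUPS OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A normal vector with covariance $\sigma^2I$, $\sigma$ known, is observed, and its components are covered by a given family of groups. We ask whether an estimator of the mean can be admissible for the total squared error and minimax for the squared error of every group. A counting condition is shown to be necessary for all families, and sufficient when any two groups are nested or disjoint. For disjoint groups, $k_r$ of which have size $r$, such an estimator exists if and only if $k_1+2k_2+k_3\le1$, or $k_1+2k_2+k_3=2$ and $k_4\le1$. For the rows and columns of a $u\times v$ table, $u,v\ge2$, one exists if $(u-4)(v-4)\ge10$ and none exists if $(u-4)(v-4)\le5$.

**1. Introduction.** Suppose that $X$ is $p$-variate normal with unknown mean $\xi$ and covariance $\sigma^2I$. Since $\sigma$ is known, we take $\sigma=1$. A *group* is a nonempty set $B\subseteq\{1,\dots,p\}$, and $x_B$ is the corresponding part of a vector $x$. The risk of an estimator $\delta$ on $B$ is

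$$R_B(\xi,\delta)=E\|\delta_B(X)-\xi_B\|^2. \tag{1.1}$$

We call $\delta$ *minimax on $B$* if $R_B(\xi,\delta)\le|B|$ for all $\xi$. Admissibility always refers to the total risk, obtained with $B=\{1,\dots,p\}$.

After Stein [11] had proved $X$ inadmissible for $p\ge3$, admissible minimax estimators were found by Strawderman [13] for $p\ge5$ and by Alam [1] for every $p\ge3$. Larger families were given by Maruyama [8] and by Fourdrinier, Strawderman and Wells [4]. These results bound the total risk only.

To protect each of two disjoint groups, one might apply Alam's estimator to each separately. In dimension $r$ his prior density is $\|\xi\|^{2\nu-r}$, with $\nu$ in a subinterval of $(\frac34,1)$. With parameters $\nu$ and $\nu'$ in the two groups, the marginal density is of order $\|x\|^{2\nu+2\nu'-p}$ in an open cone. As $\nu+\nu'>1$, the combined estimator is inadmissible (Brown [2], Theorem 6.4.4). We determine how far this defect can be removed by any estimator, including estimators which pool the groups and have no symmetry.

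Two lines of earlier work are close to this question. Brown [3] and Shinozaki [10] study improvement on $X$ under a whole class of quadratic losses. Their concern is the existence of an improvement, whereas we require an admissible one. Johnstone and Lalley [5] study the admissibility of given estimators from independent problems when these are used together. For disjoint groups the existence half of our result is a statement of that type, but the other half must exclude all estimators. Both halves use Brown's recurrence criterion [2]. A recent account of it, and of the limits of the usual tests for recurrence, is given by Roshka [9].

Let $\mathcal F$ be a family of groups with union $\{1,\dots,p\}$. Call $\mathcal F$ *feasible* if some admissible estimator is minimax on every $B\in\mathcal F$. A *list* is a sequence $B_1,\dots,B_k$ from $\mathcal F$ which covers $\{1,\dots,p\}$ and in which every set

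$$D_i=B_i\setminus(B_1\cup\dots\cup B_{i-1})$$

is nonempty. Put $r_i=|D_i|$ and

$$e(r)=\min(r,4-r),\qquad S_j=e(r_1)+\dots+e(r_j). \tag{1.2}$$

Recursively, call the index $i$ *active* if $r_i\ge3$ or if $B_i$ meets $D_j$ for some active $j<i$. Let $N_j$ be the number of active $i\le j$ with $r_i=2$. Let $j_1<j_2<\cdots$ be the indices, if any, at which $S_j=2$, and put

$$T_s=s-2N_{j_s}. \tag{1.3}$$

THEOREM 1.1. *If $\mathcal F$ is feasible, then every list satisfies* (i) *$S_j\le2$ for all $j$,* (ii) *$T_s\le2$ for all $s$, and* (iii) *$T_s=2$ for at most two values of $s$.*

Call $\mathcal F$ *hierarchical* if any two of its groups are nested or disjoint. A group which is the union of smaller groups of such a family is a disjoint union of them. It imposes no further requirement and may be deleted. A *full list* is an ordering of all the remaining groups in which each comes after its subgroups.

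THEOREM 1.2. *A hierarchical family is feasible if and only if every full list satisfies* (i), (ii) *and* (iii).

For disjoint groups every ordering is a full list, and $N_j=0$. The worst ordering begins with the groups of size at most 3 and continues with those of size 4. This gives the following corollary.

COROLLARY 1.1. *A partition with $k_r$ groups of size $r$ is feasible if and only if $k_1+2k_2+k_3\le1$, or $k_1+2k_2+k_3=2$ and $k_4\le1$.*

Thus minimaxity in each problem can be combined with overall admissibility for two three-dimensional problems, but not for three. Adjoining further problems, however large, does not help. Any number of four-dimensional problems can be handled. The sizes $3,3,4$ are feasible, and the sizes $3,3,4,4$ are not.

Condition (iii) cannot be omitted. Nested groups of sizes $3,6,10,16,18,22,28,30$, with $p=30$, satisfy (i) and give $T=(1,2,1,2,1)$, so they are feasible. If a last group of size $p=34$ is added, (i) and (ii) still hold but (iii) fails.

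The necessary condition is also nearly sharp for a two-way classification.

THEOREM 1.3. *Let $\mathcal F$ consist of the rows and columns of a $u\times v$ table, $u,v\ge2$, and let $d=(u-4)(v-4)$. Then $\mathcal F$ is feasible if $d\ge10$, and is not feasible if $d\le5$.*

Up to transposition, seven tables are left undecided: $5\times10$ through $5\times13$, $6\times7$, $6\times8$ and $7\times7$.

The passage between estimators and superharmonic functions uses familiar devices, for which we claim no novelty: the information inequality as in [11], Stein's risk formula [12], and the product rule for normal densities. The work lies in finding how fast a positive function can decrease when it is superharmonic in every group.

**2. Main results.** We write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $\varphi$ for $\varphi_I$. The gradient and Laplacian in the variables $x_B$ are $\nabla_B$ and $\Delta_B$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means that the ratio of the two sides lies between two such constants. Three lemmas used below are proved at the end of this section.

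If $G$ is a nonzero measure and $m=\varphi*G$ is finite, the generalized Bayes estimator for $G$ is

$$\delta(x)=x+\nabla\log m(x). \tag{2.1}$$

Call a positive continuous function $m$ *recurrent* if $\inf\int\|\nabla h\|^2m\,dx=0$, where $h$ ranges over the smooth compactly supported functions with $h\ge1$ on the unit ball. We use two results of Brown ([2], Theorems 3.1.1, 4.3.1 and 5.1.1):

(B1) Every admissible estimator has the form (2.1) almost everywhere.

(B2) If $\nabla\log m$ is bounded, then (2.1) is admissible if and only if $m$ is recurrent.

*Proof of Theorem 1.1.* Let $\delta$ be admissible and minimax on every group of $\mathcal F$. Write it in the form (2.1) and put $f=\log m$. The groups cover all components, so the total risk is bounded. By Lemma 2.1, $\nabla f$ is bounded. Put $\bar f=\varphi*f$ and $U=e^{\bar f/2}$. Then

$$\nabla\bar f(\xi)=E\nabla f(X),\qquad \Delta_B\bar f(\xi)=E\{(X-\xi)_B\cdot\nabla_Bf(X)\}.$$

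For $B\in\mathcal F$, Jensen's inequality therefore gives

$$0\ge R_B(\xi,\delta)-|B|=2\Delta_B\bar f+E\|\nabla_Bf(X)\|^2\ge2\Delta_B\bar f+\|\nabla_B\bar f\|^2=\frac{4\Delta_BU}{U}. \tag{2.2}$$

Since $f$ is Lipschitz, $\bar f-f$ is bounded and $U^2\asymp m$. By (B2), $U^2$ is recurrent.

Next we bound $U$ from below. Fix a list and write $y_i=x_{D_i}$. For $z\ge2$ put

$$\Psi_1(z)=1,\qquad \Psi_2(z)=1/\log z,\qquad \Psi_r(z)=z^{2-r}\quad(r\ge3).$$

Let $\psi_i=\Psi_{r_i}$ if $i$ is active, and $\psi_i=1$ otherwise. We claim that

$$U(x)\ge c\prod_{i=1}^k\psi_i(\|y_i\|)\quad\text{on }\Omega=\{\|y_1\|>\dots>\|y_k\|>2\}. \tag{2.3}$$

This is the case $i=k$ of the following statement, which we prove by induction on $i$. For every $L\ge1$ there is $c>0$ such that

$$U(x)\ge c\prod_{j\le i}\psi_j(\rho_j)$$

whenever $\rho_1\ge\dots\ge\rho_i\ge2$, $\|y_j\|\le L\rho_j$ for all active $j\le i$, and $\|y_j\|\le1$ for all $j>i$.

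For $i=0$ the statement follows from compactness. For $i\ge1$, let $x(t)$ start at $x$ and move as a Brownian motion in the coordinates $B_i$, the other coordinates being fixed. In particular $y_j$ is fixed for $j>i$. Let $\tau$ be the first time that $\|y_i\|\le1$. By (2.2), $U(x(t))$ is a positive supermartingale, so

$$U(x)\ge E\{U(x(\tau));\ \tau<\infty\}.$$

If $i$ is not active, then $r_i\le2$ and $\tau<\infty$ almost surely. No $y_j$ with $j$ active moves, so the statement for $i-1$ applies at $x(\tau)$. If $i$ is active, Lemma 2.3(a) gives $P(\tau\le\rho_i^2)\ge c\psi_i(\rho_i)$. Independently, and with probability bounded below, the coordinates in $B_i\setminus D_i$ stay within distance $\rho_i$ of their starting point until time $\rho_i^2$. When both events occur, the statement for $i-1$ applies at $x(\tau)$ with $L+1$ in place of $L$. This proves (2.3).

Now put

$$w_i(z)=z^{r_i-1}\psi_i^2(z)=z^{a_i-1}(\log z)^{-b_i},$$

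where $a_i=e(r_i)$, $b_i=2$ if $i$ is active with $r_i=2$, and $b_i=0$ otherwise. Define

$$F_{k+1}=1,\qquad F_i(z)=\int_2^zw_i(t)F_{i+1}(t)\,dt. \tag{2.4}$$

By Lemma 2.2, $F_1'(z)\asymp z^{\alpha-1}(\log z)^\beta(\log\log z)^\gamma$ for large $z$. With the exponents given there, conditions (i)–(iii) say exactly that $(\alpha,\beta,\gamma)\le(2,1,1)$ in the lexicographic order. Suppose that one of the conditions fails. Then

$$\int_3^\infty\frac{dt}{F_1'(t)}<\infty. \tag{2.5}$$

We show that $U^2$ is not recurrent by constructing a random curve in $\Omega$. The method is a form of the flow criterion of Lyons [7].

Let $\omega_i$ be uniform on the unit sphere of $\mathbb R^{r_i}$, and let $\lambda_2,\dots,\lambda_k$ be uniform on $(0,1)$, all independent. For $t\ge3$ define

$$z_1=t,\qquad F_i(z_i)=\lambda_iF_i(z_{i-1})\quad(i\ge2),\qquad \zeta(t)=(z_1\omega_1,\dots,z_k\omega_k).$$

With $q_i=F_i'/F_i$, logarithmic differentiation in $t$ gives $q_i(z_i)\dot z_i=q_i(z_{i-1})\dot z_{i-1}$. Since $z_i<z_{i-1}$, the last part of Lemma 2.2 shows that $\|\dot\zeta(t)\|\le C$.

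For fixed $t$, the conditional density of $z_i$ given its predecessors is $w_i(z_i)F_{i+1}(z_i)/F_i(z_{i-1})$ on $(2,z_{i-1})$. The joint density of $z_2,\dots,z_k$ is thus $\prod_{i=1}^kw_i(z_i)/F_1'(t)$. Let $h$ be smooth with compact support, and put $\mathcal E=\int\|\nabla h\|^2U^2dx$. Polar coordinates and (2.3) give

$$\int_3^\infty F_1'(t)\,E\|\nabla h(\zeta(t))\|^2dt\le C\int_\Omega\|\nabla h\|^2\prod_i\psi_i^2(\|y_i\|)\,dx\le C\mathcal E.$$

By (2.5) and the Schwarz inequality, for every $t_0\ge3$,

$$|Eh(\zeta(t_0))|\le C\int_3^\infty E\|\nabla h(\zeta(t))\|\,dt\le C\mathcal E^{1/2}. \tag{2.6}$$

Take $t_0$ uniform on $[3,4]$. Then $\zeta(t_0)$ has a bounded density with bounded support. On a ball containing this support and the unit ball, $U$ is bounded below. Poincaré's inequality on that ball shows that $Eh(\zeta(t_0))$ differs from the average of $h$ over the unit ball by at most $C\mathcal E^{1/2}$. If $h\ge1$ on the unit ball, (2.6) now yields $1\le C\mathcal E^{1/2}$. This contradicts the recurrence of $U^2$ and proves Theorem 1.1.

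The necessity in Theorem 1.2 is a special case. For the table, list $u-2$ rows and then all the columns. The last partial sum is

$$S_k=(u-2)(4-v)+2v=8-d.$$

Hence (i) fails when $d\le5$, which proves the negative part of Theorem 1.3.

*Construction of the estimators.* Let $Q_B$ be the diagonal matrix with ones in the places $B$ and zeros elsewhere. Let $P_t^B$ denote convolution with $N(0,tQ_B)$. Suppose that $H\ge0$ is bounded, measurable and not almost everywhere zero, and that

$$P_t^BH\le H\qquad(t>0,\ B\in\mathcal F). \tag{2.7}$$

Define

$$U_H=\varphi_{2I}*H,\qquad \delta_H(x)=x+2\nabla\log U_H(x). \tag{2.8}$$

The identity $\varphi_{2I}(x-a)\varphi_{2I}(x-b)=\varphi_{4I}(a-b)\,\varphi(x-\frac12(a+b))$ shows that $U_H^2=\varphi*g$, where

$$g(\xi)=E\{H(\xi+Z)H(\xi-Z)\},\qquad Z\sim N(0,I). \tag{2.9}$$

Thus $\delta_H$ is generalized Bayes for the prior density $g$.

To compute its risk, let $\pi_x$ be the probability measure with density $\varphi_{2I}(x-a)H(a)/U_H(x)$ in $a$. Since $H$ is bounded and $U_H(x)\ge ce^{-\|x\|^2/2}$, Jensen's inequality gives

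$$\exp\Big\{\tfrac18\int\|a-x\|^2\,\pi_x(da)\Big\}\le C/U_H(x)\le Ce^{\|x\|^2/2}.$$

The first and second derivatives of $\log U_H$ therefore grow at most polynomially, and integration by parts gives Stein's formula [12]

$$R_B(\xi,\delta_H)-|B|=4E\{\Delta_BU_H(X)/U_H(X)\}.$$

The function $U_H$ inherits (2.7) and has bounded derivatives of all orders. Letting $t\to0$ gives $\Delta_BU_H\le0$. Hence $\delta_H$ is minimax on every group of $\mathcal F$, and $\nabla\log U_H$ is bounded by Lemma 2.1.

We now choose $H$ for a hierarchical family, after deleting the groups which are unions of smaller ones. Let $D_B$ be the part of $B$ lying in no smaller group, and put $r_B=|D_B|$ and $y_B=x_{D_B}$. In every full list the sets $D_i$ are these sets $D_B$. Moreover $B$ is active exactly when $r_A\ge3$ for some group $A\subseteq B$. In particular, a group containing an active group is active.

Take independent Brownian motions $W_B$ in $\mathbb R^{r_B}$, started at 0, one for each active $B$. Call a system of numbers $(t_B)$, indexed by the active groups, *ordered* if $t_A\ge t_B\ge0$ whenever $A\subseteq B$. Put

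$$H(x)=P\{\text{for some ordered }(t_B),\ \|y_B+W_B(t_B)\|<1\text{ for all active }B\}, \tag{2.10}$$

with $H=1$ if no group is active. This is a hitting probability for an additive Brownian motion (see [6]). It is lower semicontinuous and equals 1 near the origin. For disjoint groups it is the product of $\min(1,\|x_B\|^{2-|B|})$ over the groups with $|B|\ge3$.

If $B$ is not active, $H$ does not depend on $x_B$. If $B$ is active, $P_t^BH(x)$ is the probability in (2.10) with $W_A(t_A+t)$ in place of $W_A(t_A)$ for all active $A\subseteq B$. Adding $t$ to these times leaves a system ordered. Hence (2.7) holds.

For the table, let $K$ be the convex cone generated by the matrices $Q_B$ of the rows and columns. Let $d\Sigma$ be Lebesgue measure on their linear span, and put

$$H(x)=\int_K\varphi_{I+\Sigma}(x)\,d\Sigma. \tag{2.11}$$

Then (2.7) holds because $K+tQ_B\subseteq K$. Section 3 shows that this $H$ is bounded when $d\ge10$, and that both choices of $H$ give admissible estimators under the stated conditions. We first supply the lemmas.

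LEMMA 2.1. *If the total risk of* (2.1) *is bounded on $\mathbb R^p$, then $\nabla\log m$ is bounded.*

PROOF. The result is due to Brown [2]; we include a short argument. Fix $x$ and write $\delta(x)-x=a\omega$, with $a\ge0$ and $\|\omega\|=1$. The map $\delta$ is the gradient of the convex function $\log m(x)+\frac12\|x\|^2$. For $z$ within distance 1 of $x+2\omega$, it follows that

$$(\delta(z)-x)\cdot(z-x)\ge(\delta(x)-x)\cdot(z-x)\ge a.$$

Hence $\|\delta(z)-x\|\ge a/3$ for these $z$, and the risk at $\xi=x$ is at least $ca^2$. ∎

LEMMA 2.2. *Define $F_i$ by* (2.4)*, with $w_i(z)=z^{a_i-1}(\log z)^{-b_i}$ and arbitrary real $a_i,b_i$. Let $\alpha$ be the largest of the sums $a_1+\dots+a_j$, $1\le j\le k$, attained at $j_1<j_2<\cdots$. Let $\beta+1$ be the largest of the numbers $T_s=s-(b_1+\dots+b_{j_s})$, attained $\gamma+1$ times. Then for large $z$*

$$F_1'(z)\asymp z^{\alpha-1}(\log z)^\beta(\log\log z)^\gamma.$$

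*Also, $q_i=F_i'/F_i$ satisfies $q_i(z')\le Cq_i(z)$ for $z'\ge z>2$ and $1\le i\le k$.*

PROOF. We use induction on $k$, the case $k=1$ being immediate. Let $(\alpha',\beta',\gamma')$ and $T_s'$ belong to the indices $2,\dots,k$. Integrating the estimate for $F_2'$ gives

$$F_2(z)\asymp\begin{cases}z^{\alpha'}(\log z)^{\beta'}(\log\log z)^{\gamma'},&\alpha'>0,\\ (\log z)^{\beta'+1}(\log\log z)^{\gamma'},&\alpha'=0,\ \beta'>-1,\\ (\log\log z)^{\gamma'+1},&\alpha'=0,\ \beta'=-1,\\ 1,&\text{otherwise.}\end{cases} \tag{2.12}$$

If $\alpha'>0$, restoring the index 1 leaves the maximizing indices unchanged, and $T_s=T_s'-b_1$. If $\alpha'<0$, the only maximizing index is 1. If $\alpha'=0$, the index 1 joins the others, and the new values of $T$ are $1-b_1$ and the numbers $T_s'+1-b_1$. In each case $(\alpha-a_1,\beta+b_1,\gamma)$ is the triple of exponents in (2.12). Since $F_1'=w_1F_2$, the first assertion follows.

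Each $q_i$ is positive and continuous on $(2,\infty)$, and is of order $1/(z-2)$ near 2. By the same four cases, for large $z$ it is of the order of $z^{-a}$, for some $a\ge1$, times powers of $\log z$ and $\log\log z$. So $q_i$ is comparable to a decreasing function on $(2,\infty)$. ∎

LEMMA 2.3. *Consider Brownian motion in $\mathbb R^r$ started at $y$. Put $J_1=[0,4)$ and $J_n=[4^{n-1},4^n)$ for $n\ge2$.*

(a) *If $\rho\ge2$ and $\|y\|\le L\rho$, it meets the closed unit ball by time $\rho^2$ with probability at least $c\Psi_r(\rho)$, where $c$ depends only on $r$ and $L$.*

(b) *It meets that ball during $J_n$ with probability at most $C\Psi_r(2^n)\exp(-4^{-n}\|y\|^2/8)$.*

PROOF. We use the standard comparison of occupation times. From any point of the ball, the expected time spent in the ball up to time $\rho^2$ is of order $\int_0^{\rho^2}(1+t)^{-r/2}dt\asymp\rho^{2-r}/\Psi_r(\rho)$.

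In (a), the expected time spent in the ball during $[\rho^2/2,\rho^2]$ is at least $c\rho^{2-r}$. The strong Markov property at the first visit gives the result.

In (b), let $n\ge2$ and $\rho=2^n$. The expected time spent in the ball during $[\rho^2/4,2\rho^2]$ is at most $C\rho^{2-r}\exp\{-\|y\|^2/(8\rho^2)\}$. Apply the strong Markov property at the first visit in $J_n$. For $n=1$, apply the reflection principle to the component in the direction of $y$. ∎

**3. Admissibility of $\delta_H(X)$.** Let $H$ be as in (2.7). We show first that $\delta_H$ is admissible if, for large $R$,

$$V(R)=\int_{\|x\|\le R}H^2\,dx\le CR^2\log R\,\log\log R. \tag{3.1}$$

Since $U_H^2\le\varphi_{2I}*H^2$ and $H$ is bounded,

$$v_n:=\int_{\|x\|\le2^n}U_H^2\,dx\le V(2^{n+1})+C\le C4^nn\log n\qquad(n\ge2).$$

Let $h$ be the radial function which falls from 1 on the unit ball to 0 at radius $2^M$, is linear in the radius on each $[2^{n-1},2^n]$, and drops there by an amount proportional to $4^n/v_n$. Then

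$$\int\|\nabla h\|^2U_H^2\,dx\le4\Big/\sum_{n=1}^M\frac{4^n}{v_n},$$

which tends to 0 as $M\to\infty$. Smoothing $h$ shows that $U_H^2$ is recurrent, and (B2) applies. It remains to verify (3.1) for the two choices of $H$.

*Hierarchical families.* Let $H$ be given by (2.10), let $k$ be the number of groups, and suppose that every full list satisfies (i)–(iii). Put

$$\rho_B=\max\Big(2,\ \max_{A\supseteq B}\|y_A\|\Big),$$

where $A$ ranges over groups of the family. If $(t_B)$ is ordered and $t_B\in J_{n_B}$, then $(n_B)$ is ordered. In that case, for active $B$,

$$4^{-n_B}\rho_B^2\le1+\sum_{A\supseteq B}4^{-n_A}\|y_A\|^2.$$

Independence and Lemma 2.3(b) now give

$$H(x)\le C\sum_{(n_B)\text{ ordered}}\ \prod_{B\text{ active}}\Psi_{r_B}(2^{n_B})\exp(-c\,4^{-n_B}\rho_B^2). \tag{3.2}$$

The factors with $r_B\le2$ are not separately summable, so we transfer a little decay to them from their subgroups. Fix a full list $B_1,\dots,B_k$, and write $\rho_i,n_i$ for $\rho_{B_i},n_{B_i}$. Let $\mathcal I$ be the set of active $i$ with $r_i\le2$. For $i\in\mathcal I$, let $i^*$ be the largest $j$ such that $B_j\subset B_i$ and $r_j\ge3$. Then $i^*<i$, and $n_{i^*}\ge n_i$ in (3.2). With $\epsilon=1/(4k)$, multiply each term of (3.2) by

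$$\prod_{i\in\mathcal I}2^{\epsilon(n_{i^*}-n_i)}=\prod_{j\text{ active}}2^{\epsilon_jn_j}\ge1.$$

Here $\epsilon_j=-\epsilon$ for $j\in\mathcal I$, and $0\le\epsilon_j\le\frac14$ when $r_j\ge3$. Set $\epsilon_j=0$ if $j$ is not active.

For active $j$, the function $\tilde\psi_j(z)=z^{\epsilon_j}\psi_j(z)$ satisfies $c\le\tilde\psi_j(2z)/\tilde\psi_j(z)\le2^{-\epsilon}$. Summing separately over $2^n\le\rho$ and $2^n>\rho$, we find

$$\sum_{n\ge1}\tilde\psi_j(2^n)\exp(-c\,4^{-n}\rho^2)\le C\tilde\psi_j(\rho)\qquad(\rho\ge2).$$

Dropping the order restriction in (3.2) therefore gives, for every full list and every $x$,

$$H(x)\le C\prod_{j=1}^k\rho_j^{\epsilon_j}\psi_j(\rho_j). \tag{3.3}$$

Put $l_B=\lfloor\log_2\rho_B\rfloor$. Since $l_A\ge l_B$ for $A\subset B$, there is for each $x$ a full list along which $l_1\ge\dots\ge l_k$. We apply (3.3) with that list. The set of $x$ with given values $l_j$ has volume at most $C\prod_j2^{r_jl_j}$. For $R\ge2$ we obtain

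$$V(R)\le C\sum_{\text{full lists}}\ \sum_{\log_2R\ge l_1\ge\dots\ge l_k\ge1}\ \prod_j2^{(r_j+2\epsilon_j)l_j}\psi_j^2(2^{l_j})\le C\sum_{\text{full lists}}\tilde F_1(2R). \tag{3.4}$$

Here $\tilde F_1$ is defined by (2.4) with $a_j=e(r_j)+2\epsilon_j$ and the same $b_j$. The last inequality holds because at least a fraction $1/k!$ of each box $\prod_j[2^{l_j},2^{l_j+1})$ lies in $\{z_1>\dots>z_k\}$.

The partial sums of the new exponents are

$$\tilde S_j=S_j+2\epsilon\,\#\{i\in\mathcal I:\ i^*\le j<i\}.$$

Suppose that $i^*\le j<i$ for some $i\in\mathcal I$. Continue $B_1,\dots,B_j$ with the subgroups of $B_i$ not yet listed, then $B_i$, and then the remaining groups, keeping the original order within each part. This is again a full list. By the choice of $i^*$, each inserted group up to and including $B_i$ has $r\le2$, and so $e(r)\ge1$. Condition (i) for the new list gives $S_j\le1$. Hence $\tilde S_j\le\frac32$.

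At every other index $\tilde S_j=S_j$. Thus $\tilde S_j\le2$ throughout, with equality exactly where $S_j=2$. Lemma 2.2 and conditions (ii) and (iii) give $\tilde F_1'(z)\le Cz\log z\,\log\log z$ for large $z$. Together with (3.4) this proves (3.1), and Theorem 1.2 follows.

*Rows and columns.* Let $H$ be given by (2.11), and let $d\ge10$, so that $u,v\ge5$. The only linear relation among the $Q_B$ is that the row matrices and the column matrices have the same sum. By means of this relation, one coefficient of any element of $K$ can be reduced to zero. So $K$ is covered by the cones generated by the families $\mathcal B$ obtained by omitting one row or one column. Each such family is a basis of the span. It suffices to estimate

$$H_{\mathcal B}(x)=\int_{s\ge0}\varphi_{I+\sum_{B\in\mathcal B}s_BQ_B}(x)\,ds.$$

For $\mathcal D\subseteq\mathcal B$, let $\kappa(\mathcal D)$ be the number of cells covered by $\mathcal D$, and put $\chi(\mathcal D)=4|\mathcal D|-\kappa(\mathcal D)$. If $\mathcal D$ lacks $i$ rows and $j$ columns of the table, then

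$$\chi(\mathcal D)=4(u+v-i-j)-(uv-ij)=(i-4)(j-4)-d.$$

When $i+j\ge2$ and $\min(i,j)\le4$, the product $(i-4)(j-4)$ is at most 9. When $i,j>4$ and $(i,j)\ne(u,v)$, it is less than $d$. Therefore

$$\chi(\mathcal B)=12-d\le2,\qquad \chi(\mathcal D)\le-1\quad(\emptyset\ne\mathcal D\ne\mathcal B). \tag{3.5}$$

Split the integral into the boxes $4^{n_B}\le1+s_B<4^{n_B+1}$, $n_B\ge0$. For a cell $l$, let $n(l)$ be the largest $n_B$ with $l\in B\in\mathcal B$. On a box, the variance of coordinate $l$ lies between $4^{n(l)}$ and $8\cdot4^{n(l)}$. The contribution of the box to $H_{\mathcal B}(x)$ is thus at most

$$C\prod_B4^{n_B}\prod_l2^{-n(l)}\exp(-4^{-n(l)}x_l^2/16).$$

Put $\mathcal D_j=\{B\in\mathcal B:n_B\ge j\}$, and let $M\ge0$ be an integer. On the ball of radius $2^M$, this contribution has $L^2$ norm at most $C2^{\Lambda}$, where

$$\begin{aligned}\Lambda&=2\sum_Bn_B-\sum_l\big\{n(l)-\tfrac12\min(n(l),M)\big\}\\&=\tfrac12\sum_{j=1}^M\chi(\mathcal D_j)+\sum_{j>M}\big\{\chi(\mathcal D_j)-2|\mathcal D_j|\big\}.\end{aligned}$$

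Let $n_-$ and $n_+$ be the least and greatest of the $n_B$. By (3.5), each $j\le\min(n_-,M)$ contributes at most 1 to $\Lambda$, and every other $j\le n_+$ contributes at most $-\frac12$. Hence

$$\Lambda\le M-\tfrac12|n_--M|-\tfrac12(n_+-n_-).$$

At most $(n_+-n_-+1)^{u+v-1}$ boxes have given values of $n_-$ and $n_+$. The sum of $2^\Lambda$ over all boxes is therefore at most $C2^M$. For $M=0$, a constant multiple of this sum also bounds $\sup H_{\mathcal B}$, so $H$ is bounded. For general $M$, Minkowski's inequality gives $V(2^M)\le C4^M$. This proves (3.1) and completes the proof of Theorem 1.3.

We close with two further consequences of the argument. First, let $p\ge3$ and let $\mathcal F$ consist of all groups of size $q$. Then $\mathcal F$ is feasible if and only if $q\ge\frac12p+1$. For necessity, use a list which adds one component at a time after the first group, so that $S_k=e(q)+p-q$. For sufficiency, take $H(x)=(1+\|x\|^2)^{-(q-2)/2}$, which is superharmonic in any $q$ variables and satisfies (3.1).

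Second, for a hierarchical family, a proper Bayes estimator which is minimax on every group exists if and only if $F_1(\infty)<\infty$ for every full list. By Lemma 2.2 this means that $S_j\le0$ for all $j$, and that $s<2N_j$ whenever $j$ is the $s$th index with $S_j=0$. Necessity follows from $m\asymp U^2$ and (2.3), since $m$ is then integrable. For sufficiency, the reordering argument after (3.4) now gives $S_j\le-1$ wherever $\tilde S_j\ne S_j$. Hence $V(\infty)<\infty$, and the prior (2.9) has finite mass by the Schwarz inequality. For a single group the condition reduces to $p\ge5$, the range obtained by Strawderman [13].
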